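# BRACKETING AND THE EMPIRICAL CHARACTERISTIC FUNCTION OF AN ARBITRARY LAW

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $P$ be any probability measure on $\mathbf R^k$ and let $C_n$ be its normalized empirical characteristic function. We show that $C_n$ converges weakly in the space of continuous functions on $[-\frac12,\frac12]^k$ if and only if the exponentials satisfy Dudley's $L^1$ bracketing condition. Yukich proved this for $k=1$ and laws with a density whose symmetrization is eventually decreasing. We also obtain an arithmetic form of his tail criterion which is valid for every $P$. The bracketing criterion holds for compact metrizable abelian groups as well, where it contains that of Borisov, Dudley and Durst. The proofs use the weak polynomial Freiman–Ruzsa theorem and the solution of the slicing problem.

Let $X,X_1,X_2,\dots$ be independent random vectors in $\mathbf R^k$ with law $P$. Put $T:=[-\frac12,\frac12]^k$, $e_t(x):=e^{i\langle t,x\rangle}$ and $\mathcal G:=\{e_t:t\in T\}$. Write $c(t):=\int e_t\,dP$ and

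$$C_n(t):=n^{-1/2}\sum_{j=1}^n\bigl(e_t(X_j)-c(t)\bigr),\qquad t\in T .$$

Weak convergence of $C_n$ always refers to the space of continuous complex functions on $T$ with the supremum norm. The limit is necessarily Gaussian, and it exists exactly when $\mathcal G$ is a Donsker class for $P$.

We use the two entropies of [21]. Let $\mathcal F$ be a uniformly bounded class of complex measurable functions.

**DEFINITION.** $N^B(\varepsilon,\mathcal F,P)$ is the least size of a set of real integrable functions with the following property: each of $\operatorname{Re}f$ and $\operatorname{Im}f$, $f\in\mathcal F$, lies between two members $g\le g'$ of the set with $\int(g'-g)\,dP\le\varepsilon$.

**DEFINITION.** $N(\varepsilon,\mathcal F,P)$ is the least number of closed balls of radius $\varepsilon$ in $L^2(P)$ which cover $\mathcal F$.

Marcus [16] (see Csörgő [6] for $k>1$) proved that $C_n$ converges weakly iff $\mathcal F=\mathcal G$ satisfies

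$$\int_0^1(\log N(\varepsilon,\mathcal F,P))^{1/2}\,d\varepsilon<\infty .\tag{1}$$

Dudley [7, Theorem 6.2.1] proved that a uniformly bounded class is a Donsker class whenever

$$\int_0^1(\log N^B(\varepsilon^2,\mathcal F,P))^{1/2}\,d\varepsilon<\infty ,\tag{2}$$

and asked whether Marcus's theorem follows from a general result on empirical processes. Yukich [21] showed that (2) is necessary for the weak convergence of $C_n$ under the hypothesis

(A) $k=1$, and $P$ has a density $f$ for which $f(x)+f(-x)$ decreases for large $x$.

As a note in [21] records, Marcus's theorem can also be derived from the random entropy criteria of Giné and Zinn [10]. Later, Ossiander [18] and Andersen, Giné, Ossiander and Zinn [1] replaced (2) by weaker sufficient conditions. These results do not decide whether (2) is necessary when (A) fails, and to our knowledge that question has remained open. We show that no hypothesis is needed.

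**THEOREM 1.** *For every $k$ and every probability measure $P$ on $\mathbf R^k$, $C_n$ converges weakly iff $\mathcal G$ satisfies (2).*

In particular, the bracketing conditions of [1], [7] and [18] are all equivalent for $\mathcal G$. We pass from (1) to (2) without any limit theorem, so the sufficiency half of Marcus's theorem becomes, for every $P$, a case of Dudley's theorem.

Under (A), Yukich also showed that weak convergence is equivalent to $\int_0^1(\log M(\varepsilon))^{1/2}d\varepsilon<\infty$, where $M(\varepsilon):=\inf\{M\ge1:P(|X|\ge M)\le\varepsilon^2\}$. For general laws, length has to be replaced by an arithmetic measure of size, related to the arithmetical diameter used for Sidon sets [3]. For $A\subset\mathbf R^k$, let $D(A)$ be the least number of sets in a cover of $T$ such that $|e_s(x)-e_t(x)|\le1$ whenever $x\in A$ and $s,t$ lie in the same set. Put

$$M^*(\varepsilon):=\min\{D(A):A\text{ Borel},\ P(A^c)\le\varepsilon^2\}.$$

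**THEOREM 2.** *For every probability measure $P$ on $\mathbf R^k$, $C_n$ converges weakly iff*

$$\int_0^1(\log M^*(\varepsilon))^{1/2}\,d\varepsilon<\infty .\tag{3}$$

*In that case $\{\varphi\circ e_t:t\in T\}$ satisfies (2), and so is a Donsker class, for every function $\varphi$ on the unit circle which is Hölder continuous of some positive order.*

For $k=1$, intervals give $M^*(\varepsilon)\le M(\varepsilon)+1$. The two quantities can be far apart. If $P$ has mass $2^{-j}$ at $x_j=\exp(2^j)$, $j\ge1$, then the integral with $M$ diverges, while (3) holds because $D(\{x_1,\dots,x_j\})\le6^j$.

The Borisov–Dudley–Durst theorem ([2], [8], [7, Theorem 6.3.1]) says in particular that (2) is necessary for the class of all subsets of $\mathbf N$ to be a Donsker class. Yukich viewed his result as a step towards generalizing it. The next theorem is such a generalization: that statement is the case where $G=\{-1,1\}^{\mathbf N}$ and $P$ is carried by the coordinate characters.

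**THEOREM 3.** *Let $G$ be a compact metrizable abelian group, $P$ a probability measure on its dual group, and $\mathcal F:=\{\chi\mapsto\chi(t):t\in G\}$. Then $\mathcal F$ is a Donsker class for $P$ iff (2) holds. Moreover, with an absolute constant $K$, for all $\varepsilon>0$,*

$$N(2\varepsilon,\mathcal F,P)\le N^B(\varepsilon^2,\mathcal F,P)^2,\qquad N^B(K\varepsilon^2,\mathcal F,P)\le\bigl(2N(\varepsilon,\mathcal F,P)\bigr)^K .$$

All three theorems rest on one covering result for characters.

**LEMMA 1.** *There is an absolute constant $K$ with the following property. Let $G$ be a compact abelian group with Haar probability $\lambda$, let $H\ge1$, and let $\nu\le e^H\lambda$ be a probability measure. Then $G$ can be covered by at most $e^{KH}$ sets such that, for $s,t$ in the same set and for every continuous character $\chi$,*

$$|\chi(s)-\chi(t)|\le K\int|\chi-1|^2\,d\nu .$$

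The closest earlier result we know is Chang's lemma [5] (see also [4], [15]). It says that the characters with $|\int\chi\,d\nu|\ge\frac12$ are products of $O(H)$ fixed characters with exponents $0,\pm1$. This gives $e^{O(H\log 2H)}$ sets on which they are all nearly constant. The extra logarithm is too costly for passing from (1) to (2), and Lemma 1 removes it.

Given a class $\mathcal F=\{f_t\}$ and a measurable function $\delta\ge0$, call a cover of the index set a *$\delta$-cover* if $|f_s-f_t|\le\delta$ everywhere whenever $s,t$ lie in the same set. Choosing one $t$ in each set and using the functions $\operatorname{Re}f_t\pm\delta$ and $\operatorname{Im}f_t\pm\delta$, we see that

$$N^B(2\eta,\mathcal F,P)\le4J\quad\text{if there is a $\delta$-cover by $J$ sets and }\int\delta\,dP\le\eta .\tag{4}$$

The next lemma replaces the main inequality of [21]. That inequality is linear in $N$ under (A). Here a fixed power of $N$ appears, which does not affect the integrals.

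**LEMMA 2.** *There is an absolute constant $K'$ such that, for every $P$ on $\mathbf R^k$ and $0<\varepsilon\le\frac12$, the class $\mathcal G$ has a $\delta$-cover with $\int\delta\,dP\le K'\varepsilon^2$ by at most*

$$J(\varepsilon):=\bigl[(k/\varepsilon)^kN(\varepsilon,\mathcal G,P)\bigr]^{K'}$$

*sets.*

We first deduce the theorems, then Lemma 2 from Lemma 1, and finally prove Lemma 1.

**PROOF OF THEOREM 1.** Sufficiency is Dudley's theorem, applied to real and imaginary parts.

For necessity, we recall why weak convergence implies (1), since the same argument is needed for groups. Let $Z$ be the limit process, $\xi$ an independent standard normal variable, $W:=Z+\xi c$, and $W'$ an independent copy of $W$. Then $\operatorname{Re}W+\operatorname{Im}W'$ is a centered Gaussian process with continuous paths and covariance $\operatorname{Re}c(s-t)$. Its canonical metric is $\|e_s-e_t\|_{L^2(P)}$. Fernique's theorem ([9]; [17] for groups) states that a stationary Gaussian process with continuous paths on a compact neighborhood of the identity has a finite entropy integral for its canonical metric. This is (1).

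By Lemma 2 and (4), $N^B(2K'\varepsilon^2,\mathcal G,P)\le4J(\varepsilon)$. Hence (1) implies (2). Q.E.D.

**PROOF OF THEOREM 2.** With $\delta$ as in Lemma 2, the set $A:=\{\delta\le1\}$ satisfies $P(A^c)\le K'\varepsilon^2$ and $D(A)\le J(\varepsilon)$. Thus $M^*(\sqrt{K'}\varepsilon)\le J(\varepsilon)$, and (1) implies (3).

Conversely, assume (3). For $j\ge1$ choose $A_j$ with $P(A_j^c)\le4^{-j}$ and $D_j:=D(A_j)=M^*(2^{-j})$. Then $\sum_j2^{-j}(\log D_j)^{1/2}<\infty$.

The cube $2^iT$ is a union of $2^{ik}$ translates of $T$, and $|e_s-e_t|$ depends only on $s-t$. So $2^iT$ can be partitioned into at most $2^{ik}D_j$ cells on which $|e_s-e_t|\le1$ throughout $A_j$. Given $l\ge0$, classify $t\in T$ by the cells containing $t,2t,\dots,2^lt$. There are at most $(2^{lk}D_j)^{l+1}$ classes.

If $s,t$ are in one class and $x\in A_j$, then $w:=e_{s-t}(x)$ satisfies $|\arg w^{2^i}|\le\pi/3$ for $0\le i\le l$. Each squaring therefore doubles the principal argument, and

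$$|e_s(x)-e_t(x)|\le2^{-l}\pi/3\le2^{1-l}.$$

Let $\varphi$ be Hölder of order $\alpha\in(0,1]$, and put $b:=\lceil3/\alpha\rceil$. For $r\ge1$ take the common refinement of these partitions for $j=1,\dots,r$, with $l=b(r-j)$. It is a $\delta_r$-cover for $\mathcal G$, where $\delta_r(x):=2^{1-b(r-j)}$ if $j\le r$ is the first index with $x\in A_j$, and $\delta_r(x):=2$ if there is no such index. We have

$$\int\delta_r^\alpha\,dP\le\sum_{j=1}^r4^{1-j}\cdot2\cdot8^{j-r}+2\cdot4^{-r}\le18\cdot4^{-r}.$$

The number $J_r$ of sets satisfies $\log J_r\le kb^2r^3+\sum_{j\le r}(b(r-j)+1)\log D_j$. Hence

$$\sum_r2^{-r}(\log J_r)^{1/2}\le b\sqrt k\sum_r2^{-r}r^{3/2}+\sum_j2^{-j}(\log D_j)^{1/2}\sum_{i\ge0}2^{-i}(bi+1)^{1/2}<\infty .$$

On each set, $|\varphi\circ e_s-\varphi\circ e_t|$ is at most a fixed multiple of $\delta_r^\alpha$. By (4), $\{\varphi\circ e_t\}$ satisfies (2). The choice $\varphi(w)=w$ gives the weak convergence of $C_n$. Q.E.D.

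**PROOF OF THEOREM 3.** Suppose $|u|\le1$, $g\le u\le g'$ and $\int(g'-g)\,dP\le\varepsilon^2$. The truncation $\tilde g$ of $g$ to $[-1,1]$ satisfies $\int|u-\tilde g|^2dP\le2\varepsilon^2$. Applying this to real and imaginary parts gives the first inequality.

For the second, put $N:=N(\varepsilon,\mathcal F,P)$. One of the $N$ balls determines a closed set $U\subset G$ with $\lambda(U)\ge1/N$. Fix $t_0\in U$ and let $\nu$ be normalized Haar measure on $U-t_0$. Lemma 1, with $H=1+\log N$, gives a $\delta$-cover by at most $(eN)^K$ sets, where $\delta(\chi):=K\int|\chi-1|^2d\nu$. By Fubini's theorem, $\int\delta\,dP\le4K\varepsilon^2$. Now use (4) and enlarge $K$.

The equivalence follows from the theorems of Dudley and Fernique, exactly as for Theorem 1. Q.E.D.

**PROOF OF LEMMA 2.** Write $x=2\pi z(x)+y(x)$ with $z(x)\in\mathbf Z^k$ and $y(x)\in[-\pi,\pi)^k$. Let $\chi_x(t):=e^{2\pi i\langle t,z(x)\rangle}$, a character of $G:=\mathbf R^k/\mathbf Z^k$. Divide $T$ into $q^k$ cubes of side $1/q$, where $q:=\lceil\pi k/\varepsilon^2\rceil$. Note that $13\le q\le(k/\varepsilon)^4$. For $s,t$ in one cube, $|\langle s-t,y(x)\rangle|\le\varepsilon^2$, so

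$$\bigl|\,|e_s(x)-e_t(x)|-|\chi_x(s)-\chi_x(t)|\,\bigr|\le\varepsilon^2 .\tag{5}$$

Put $N:=N(\varepsilon,\mathcal G,P)$. Some cube contains a Borel set $U$ of measure at least $(Nq^k)^{-1}$ such that $\{e_t:t\in U\}$ has $L^2(P)$ diameter at most $2\varepsilon$. Fix $t_0\in U$ and let $\nu$ be the uniform probability on $U-t_0$, regarded as a subset of $G$. Then $\nu\le Nq^k\lambda$. By (5) and Fubini's theorem, the function $\Psi(x):=\int|\chi_x-1|^2d\nu$ satisfies

$$\int\Psi\,dP\le(2\varepsilon+\varepsilon^2)^2\le9\varepsilon^2 .$$

Pull the cover given by Lemma 1 back to $T$ and intersect its sets with the cubes. By (5), the result is a $\delta$-cover with $\delta:=K\Psi+\varepsilon^2$. It has at most $q^k(Nq^k)^K$ sets. Q.E.D.

For Lemma 1 we need some geometry of numbers. A *lattice* is a discrete subgroup $L$ of $\mathbf R^m$, of any rank $\operatorname{rk}L$. Its determinant, its dual $L^*$, its covering radius and its Voronoi cell

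$$V(L):=\{y\in\operatorname{span}L:|\langle y,u\rangle|\le|u|^2/2\ \text{ for all }u\in L\}$$

are all taken within its span, and $\det\{0\}:=1$. The translates of $V(L)$ by $L$ tile the span. A lattice is *stable* if it has determinant $1$ and no sublattice has smaller determinant. The following facts are standard; see [12], [19, §2] and [20].

(a) For $L,L'\subset\mathbf Z^m$, we have $\det(L+L')\det(L\cap L')\le\det L\det L'$. Only finitely many subgroups of $\mathbf Z^m$ have determinant below a given bound.

(b) Let $\Lambda$ have rank $m$ and let $E$ be spanned by vectors of $\Lambda$. The orthogonal projection of $\Lambda$ on $E^\perp$ is a lattice spanning $E^\perp$, with determinant $\det\Lambda/\det(\Lambda\cap E)$. Its dual is $\Lambda^*\cap E^\perp$.

(c) Every lattice $\Lambda$ has a chain of primitive sublattices $\{0\}=\Lambda_0\subset\dots\subset\Lambda_p=\Lambda$ such that the projection of $\Lambda_i$ orthogonally to $\Lambda_{i-1}$ is $a_iQ_i$, with $Q_i$ stable and $0<a_1<\dots<a_p$.

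We also use two deep theorems, in which $K_0$ is an absolute constant.

(d) *If $Y\subset\mathbf Z^m$ is finite and nonempty and $|Y+Y|\le e^h|Y|$, then some $Y'\subset Y$ with $|Y'|\ge e^{-K_0h}|Y|$ has affine dimension at most $K_0h$.* This is the weak polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [11, Theorem 1.3], which builds on [13].

(e) *A stable lattice of rank $d$ has covering radius at most $K_0\sqrt d$.* Regev and Stephens-Davidowitz [19, §6] proved this assuming that isotropic constants of convex bodies are uniformly bounded. Klartag and Lehec [14] proved that they are.

We need (e) in the form of a reverse Minkowski inequality: every lattice $\Lambda$ of rank $d$ has a sublattice $\Lambda'$ such that

$$\#\{x\in\Lambda:|x|\le r\}\le e^{\pi(K_0^2d+r^2)}/\det\Lambda'\qquad\text{for all }r>0.\tag{6}$$

To derive it, we argue along the lines of [19]. Put $\rho(Y):=\sum_{y\in Y}e^{-\pi|y|^2}$. Let $Q$ be stable of rank $d'$ and let $0<a\le1$. The cell $V(aQ)$ is symmetric, has volume $a^{d'}$, and by (e) lies in the ball of radius $K_0\sqrt{d'}$. Jensen's inequality gives

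$$1=\sum_{y\in aQ}\int_{V(aQ)}e^{-\pi|y+u|^2}du\ge a^{d'}e^{-\pi K_0^2d'}\rho(aQ).$$

Since $\rho(aQ)$ decreases in $a$, we get $\rho(aQ)\le e^{\pi K_0^2d'}\max(1,a^{-d'})$ for all $a>0$.

Poisson summation shows that $\rho(L+u)\le\rho(L)$ for $u\in\operatorname{span}L$. So the chain in (c) satisfies $\rho(\Lambda_i)\le\rho(\Lambda_{i-1})\rho(a_iQ_i)$. Let $\Lambda'$ be the last $\Lambda_i$ with $a_i<1$, or $\{0\}$ if there is none. Multiplying the bounds gives $\rho(\Lambda)\le e^{\pi K_0^2d}/\det\Lambda'$, and (6) follows.

**PROOF OF LEMMA 1.** Write characters as $\chi=e^{2\pi i\gamma}$, with $\gamma:G\to\mathbf R/\mathbf Z$, and let $\|\cdot\|$ denote distance to the nearest integer. Put $\psi(\gamma):=\int\|\gamma\|^2d\nu$. Since $4\|\theta\|\le|e^{2\pi i\theta}-1|\le2\pi\|\theta\|$, it suffices to bound $\|\gamma(s)-\gamma(t)\|$ by a constant multiple of $\psi(\gamma)$.

We attach a number $R(S)$ to each finite list $S$ of characters. Its increments control oscillations on a suitable cover (Step 2), and $R$ is itself controlled by $\psi$ (Steps 3 and 4). An extremal list then gives the result.

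*Step 1. The function $R$.* For a list $S=(\gamma_1,\dots,\gamma_m)$, with repetitions allowed, let

$$L(S):=\Bigl\{u\in\mathbf Z^m:\sum_ju_j\gamma_j=0\Bigr\}.$$

For a subgroup $L$ of $\mathbf Z^m$ put $v(L):=\log\det L+m-\operatorname{rk}L$. Here $\log\det L\ge0$, because $(\det L)^2$ is a positive integer. Define

$$R(S):=\min\{v(L):L\text{ a subgroup of }L(S)\},\qquad \Delta_S(\gamma):=R(S,\gamma)-R(S),$$

with $R(\emptyset)=0$. The minimum exists by (a).

Let $L'$ be a subgroup of $L(S,\gamma)\subset\mathbf Z^{m+1}$. Let $L\subset L(S)$ consist of its vectors with last coordinate $0$, regarded as vectors of $\mathbf Z^m$. There are two possibilities. Either $L'=L\times\{0\}$, and then $v(L')=v(L)+1$. Or $L'$ is generated by $L\times\{0\}$ and a vector $(-a,p)$, with $a\in\mathbf Z^m$ and $p\ge1$, and then

$$p\gamma=\sum_ja_j\gamma_j,\qquad v(L')=v(L)+\tfrac12\log\bigl(p^2+\operatorname{dist}(a,\operatorname{span}L)^2\bigr).\tag{7}$$

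Thus $v(L')\ge R(S)$ in both cases. The first case can be realized with any $L\subset L(S)$, so $0\le\Delta_S(\gamma)\le1$.

For $I\subset\{1,\dots,m\}$, the corresponding sublist $S_I$ satisfies

$$R(S_I)=|I|+\min\{\log\det L-\operatorname{rk}L:L\subset L(S)\cap\mathbf Z^I\}.$$

Apply (a) to minimizers $L,L'$ for $I,I'$, and use $\operatorname{rk}(L+L')+\operatorname{rk}(L\cap L')=\operatorname{rk}L+\operatorname{rk}L'$. This gives

$$R(S_{I\cup I'})+R(S_{I\cap I'})\le R(S_I)+R(S_{I'}).$$

Put $\Delta_j:=R(\gamma_1,\dots,\gamma_j)-R(\gamma_1,\dots,\gamma_{j-1})$. The last inequality shows that adjoining $\gamma_j$ to any sublist of $(\gamma_1,\dots,\gamma_{j-1})$ increases $R$ by at least $\Delta_j$. Hence

$$0\le\Delta_j\le1,\qquad\sum_j\Delta_j=R(S),\qquad R(S_I)\ge\sum_{j\in I}\Delta_j .\tag{8}$$

*Step 2. For every list $S$, the group $G$ can be covered by at most $e^{4R(S)}$ sets such that, for $s,t$ in the same set and for every $\gamma$,*

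$$\|\gamma(s)-\gamma(t)\|\le5\Delta_S(\gamma).\tag{9}$$

Let $L_1$ minimize $v_1(L):=v(L)+m-\operatorname{rk}L$ among the subgroups of $L(S)$. Since $v_1\le2v$, we have $\log\det L_1\le2R(S)$. Let $\Pi$ be the orthogonal projection on $E:=L_1^\perp$, and put

$$\Lambda:=\Pi\mathbf Z^m,\qquad V:=V(\Lambda),\qquad\Omega:=L_1^*\oplus\Lambda .$$

By (b), $\Lambda$ is a lattice spanning $E$, and $\det\Lambda=1/\det(\mathbf Z^m\cap\operatorname{span}L_1)\ge1/\det L_1$. The projection of an integer vector on $\operatorname{span}L_1$ lies in $L_1^*$, so $\mathbf Z^m\subset\Omega$. The index of this inclusion is

$$1/\det\Omega\le(\det L_1)^2\le e^{4R(S)}.$$

Any lift $x\in\mathbf R^m$ of $(\gamma_1(t),\dots,\gamma_m(t))$ has integer inner products with $L_1$. Hence $x\in L_1^*+E=\Omega+V$. As $\omega$ runs through representatives of $\Omega/\mathbf Z^m$, the sets

$$G_\omega:=\{t\in G:(\gamma_1(t),\dots,\gamma_m(t))\text{ has a lift in }\omega+V\}$$

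therefore cover $G$.

Fix $\gamma$ and put $\Delta:=\Delta_S(\gamma)$. If $\Delta\ge\log2$, then (9) is trivial. Otherwise let $L'$ attain $R(S,\gamma)$, and form $L$ as in Step 1. Then $v(L')-v(L)\le\Delta<\log2$, so (7) holds with $p=1$. Consequently

$$\gamma=\sum_ja_j\gamma_j,\qquad\operatorname{dist}(a,\operatorname{span}L)^2\le e^{2\Delta}-1\le5\Delta .$$

We claim that $L\subset\operatorname{span}L_1$; the argument is the one which produces the chain (c) in [12] and [20]. We have $v(L)\le R(S)+\Delta\le v(L\cap L_1)+\Delta$. So (a) gives

$$v(L+L_1)\le v(L_1)+v(L)-v(L\cap L_1)<v(L_1)+1 .$$

If $L+L_1$ had larger rank than $L_1$, then $v_1(L+L_1)<v_1(L_1)$, a contradiction. This proves the claim, and therefore $|\Pi a|^2\le5\Delta$.

Now let $s,t\in G_\omega$ have lifts $\omega+y$ and $\omega+y'$, with $y,y'\in V\subset E$. Since $\Pi a\in\Lambda$, the definition of the Voronoi cell gives

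$$\|\gamma(s)-\gamma(t)\|\le|\langle a,y-y'\rangle|=|\langle\Pi a,y-y'\rangle|\le|\Pi a|^2\le5\Delta .$$

*Step 3. There is an absolute constant $K_1$ such that $R(S)\le K_1h$ whenever $h\ge1$ and*

$$\lambda\Bigl\{t:\|\gamma_j(t)\|<\tfrac14\text{ for all }j,\ \ \sum_j\|\gamma_j(t)\|^2<h\Bigr\}\ge e^{-h}.\tag{10}$$

In this step the constants in $O(\cdot)$ are absolute. Let $q$ run through the factorials. Since $\mathbf Z^m/L(S)$ is finitely generated, the groups $L(S)+q\mathbf Z^m$ decrease to $L(S)$. Put $\Lambda_q:=(L(S)+q\mathbf Z^m)^*$. Then $F_q:=\Lambda_q/\mathbf Z^m$ is a subgroup of $\mathbf R^m/\mathbf Z^m$ of order $1/\det\Lambda_q$.

The Fourier transform of the uniform probability on $F_q$ is the indicator of $L(S)+q\mathbf Z^m$. That of the image of $\lambda$ under $(\gamma_1,\dots,\gamma_m)$ is the indicator of $L(S)$. So the former measures converge weakly to the latter. The conditions in (10) are open, and hence for all large $q$ the set

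$$Y:=\{x\in\Lambda_q\cap(-\tfrac14,\tfrac14)^m:|x|^2<h\}$$

has at least $e^{-2h}|F_q|$ elements. On the other hand, $Y+Y\subset(-\frac12,\frac12)^m$ injects into $F_q$. Thus $|Y+Y|\le e^{2h}|Y|$.

Apply (d) in $\Lambda_q\cong\mathbf Z^m$. We get $Y'\subset Y$ of affine dimension $O(h)$ with $|Y'|\ge e^{-O(h)}|F_q|$. For $y_0\in Y'$, the set $Y'-y_0$ lies in the ball of radius $2\sqrt h$ and generates a sublattice of $\Lambda_q$ of rank $O(h)$. By (6), that lattice has a sublattice $\Lambda'$ with

$$\det\Lambda'\le e^{O(h)}/|Y'|\le e^{O(h)}\det\Lambda_q .$$

Put $E':=\operatorname{span}\Lambda'$ and $L_q:=(L(S)+q\mathbf Z^m)\cap E'^\perp$. By (b),

$$m-\operatorname{rk}L_q=\dim E'=O(h),\qquad\det L_q=\frac{\det(\Lambda_q\cap E')}{\det\Lambda_q}\le\frac{\det\Lambda'}{\det\Lambda_q}\le e^{O(h)}.$$

So $v(L_q)\le K_1h$. By (a), one subgroup $L$ occurs as $L_q$ for infinitely many $q$. It lies in $\bigcap_q(L(S)+q\mathbf Z^m)=L(S)$, and hence $R(S)\le K_1h$.

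*Step 4. Put $\psi(S):=\sum_j\psi(\gamma_j)$ and $K_2:=100(K_1+1)$. Then every list $S$ satisfies*

$$R(S)\le K_2\bigl(H+\psi(S)\bigr).\tag{11}$$

Let $h:=H+\psi(S)$ and $B:=\{t:\sum_j\|\gamma_j(t)\|^2<2h\}$. Markov's inequality gives $\nu(B)\ge\frac12$, so $\lambda(B)\ge\frac12e^{-h}$. For each $t\in B$, at most $32h$ indices $j$ have $\|\gamma_j(t)\|\ge\frac14$.

Let $I$ be a uniformly random subset of $\{1,\dots,m\}$, and put

$$B_I:=\{t\in B:\|\gamma_j(t)\|<\tfrac14\text{ for all }j\in I\}.$$

Since $h\ge1$,

$$\mathbf E\,\lambda(B_I)\ge2^{-32h-1}e^{-h}\ge2e^{-25h}.$$

Thus $\lambda(B_I)\ge e^{-25h}$ with probability at least $e^{-25h}$. On that event, Step 3 with $25h$ in place of $h$ gives $R(S_I)\le25K_1h$. Using (8) and the inequality $(1+e^{-u})/2\le e^{-u/4}$ for $0\le u\le1$, we obtain

$$e^{-25(K_1+1)h}\le\mathbf E\,e^{-R(S_I)}\le\prod_j\frac{1+e^{-\Delta_j}}2\le e^{-R(S)/4}.$$

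This is (11).

*Step 5. Choice of the list.* If $\psi(\gamma)\le1/40$, then $\int\cos(2\pi\gamma)\,d\nu\ge1-2\pi^2\psi(\gamma)>\frac12$. As $\nu$ has a bounded density, Bessel's inequality shows that there are only finitely many such $\gamma$.

Consider all lists whose entries satisfy $0<\psi(\gamma)\le1/40$, and put

$$\Phi(S):=R(S)-2K_2\psi(S).$$

We have $\Phi(\emptyset)=0$, while (11) shows that $\Phi(S)<0$ if $\psi(S)>H$. Only finitely many of these lists have $\psi(S)\le H$, so $\Phi$ attains its maximum at one of them. For this list $S$, (11) gives $R(S)\le2K_2H$, and maximality gives

$$\Delta_S(\gamma)\le2K_2\psi(\gamma)\qquad\text{whenever }0<\psi(\gamma)\le1/40 .$$

By Step 2, $G$ is covered by at most $e^{8K_2H}$ sets on which each such $\gamma$ oscillates by at most $10K_2\psi(\gamma)$.

If $\psi(\gamma)>1/40$, then $\|\gamma(s)-\gamma(t)\|\le\frac12\le20\psi(\gamma)$ for all $s,t$. Finally, the finitely many characters with $\psi(\gamma)=0$ have a common kernel $G_0$ with $\nu(G_0)=1$. So $\lambda(G_0)\ge e^{-H}$, and $G_0$ has at most $e^H$ cosets.

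Intersecting our sets with these cosets gives a cover by at most $e^{(8K_2+1)H}$ sets, on each of which $\|\gamma(s)-\gamma(t)\|\le10K_2\psi(\gamma)$ for every $\gamma$. Q.E.D.
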